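# Exact Order of the Probability of Incorrect Selection under Optimal Dynamic Allocation in Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far budget allocation in Ranking and Selection can be improved when the largest sample mean is selected. Shi, Peng and Tuffin expanded the probability of incorrect selection (PICS) of a static allocation of $T$ samples into exponentials times series in $T^{-1/2}$, and left dynamic allocation to future work. For Gaussian alternatives, we prove that every policy, even one that knows the parameters, has PICS at least $cT^{-\beta}e^{-\Gamma T}$. We also construct a policy attaining this bound up to a constant. Here $\Gamma$ is the optimal exponent of the hardest binary comparison taken alone. The power is $\beta=2$ if all binary comparisons are equally hard, and $\beta=7/3$ otherwise. Thus, for two alternatives, the best static allocation can be improved by a factor of order $T^{3/2}$ and no more. For generic instances with three or more alternatives, the optimal PICS has no expansion in powers of $T^{-1/2}$. As extensions, we find the cost of initial replications for two alternatives and the optimal exponent for non-Gaussian distributions.

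## 1. Introduction

This paper studies fixed-budget Ranking and Selection (R&S). A policy distributes $T$ simulation samples among $k$ alternatives, and the alternative with the largest sample mean is selected. We ask for the smallest probability of incorrect selection (PICS) that any policy can achieve on a given instance.

The classical benchmarks optimize a static allocation under known parameters. Chen et al. (2000) optimize a bound on PICS, and Glynn and Juneja (2004) optimize its exponential rate. Shi, Peng and Tuffin (2024) go beyond the rate. They derive an expansion in the manner of Bahadur and Ranga Rao (1960), and base their finite budget allocation policy (FCBA) on it. Their Section 6.2 expands the PICS conditional on the samples already observed, with a view to a fully sequential policy. They defer that policy because the approximation deteriorates when few samples remain.

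In this work, we find the order of the PICS that results from minimizing this conditional probability exactly. The lower bound holds at each Gaussian instance for every policy, including FCBA, and needs no consistency assumption. It is matched by a simple policy that retires an alternative when its sample mean crosses a threshold. The last $T^{2/3}$ samples play a special role and can produce a prefactor $T^{-7/3}$. Like the static benchmarks, the matching policy uses the true parameters. Its purpose is to show that the lower bound cannot be raised.

To our knowledge, earlier comparisons of dynamic and static allocation at a fixed instance are of two kinds. The first is numerical: Chen, He and Fu (2006) found that sequential allocation can outperform the optimal static one. The second concerns exponents:

- Kaufmann et al. (2016) show that consistent procedures cannot beat the static exponent for two Gaussian alternatives with known variances.
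- Imbens et al. (2025) show that adaptive designs can dominate static ones when $k\ge3$.
- Degenne (2023) and Goldberger (2026) give families in which no single procedure attains the optimal static exponent at every instance.
- Wu and Zhou (2018) and Li and Wan (2026) show that tracking the static ratios can destroy exponential decay.

We have found no earlier determination of the optimal prefactor, even for $k=2$.

Our work is also related to boundary-crossing problems. Stopping at a favorable sample mean goes back to Chow and Robbins (1965), and Li, Fan and Hong (2025) analyze R&S through crossing times. Wu and Zhou (2018) and Y. Li et al. (2026) obtain lower bounds from events on which entire sample paths stay on one side of a level. In channel coding, feedback can likewise improve lower-order terms while leaving the leading term unchanged (Wagner et al. 2020). These ideas readily give our exponent. The difficulty lies in obtaining the prefactor uniformly over policies.

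Section 2 states the main result. Sections 3 and 4 prove the lower and upper bounds. Section 5 gives extensions, and Section 6 concludes. The random walk lemmas are proved in the appendix.

## 2. Setting and Main Results

### 2.1. Notations

The letters $c,C$ denote positive constants that may change between occurrences. They depend on the instance and on previously fixed constants, but not on $T$ or the policy. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$. All estimates are for sufficiently large $T$. Let $\varphi_n$ be the $N(0,n)$ density, and set
$$r=\lceil T^{2/3}\rceil,\qquad h=\sqrt r,\qquad \rho(n)=1+n/r.$$
Thus $T\asymp h^3$, and $\rho(n)\lesssim h$ for $n\le T$.

### 2.2. Ranking and Selection

Alternative $i\in\{1,\dots,k\}$ produces independent $N(m_i,\sigma_i^2)$ samples, with $\sigma_i>0$. We assume $m_1>m_j$ for $j\ge2$, and call alternatives $2,\dots,k$ the *challengers*.

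A *policy* takes exactly $T$ samples, at least one from each alternative. Each choice may depend on past observations, independent randomization, $T$, and the true parameters. With $\bar X_i$ the final sample means, define
$$e_T^*=\inf_{\text{policies}}P\Big(\bar X_1\le\max_{j\ge2}\bar X_j\Big).$$

For comparison, consider fixed sampling ratios $p_i>0$, and let $G_j=(m_1-m_j)^2/[2(\sigma_1^2/p_1+\sigma_j^2/p_j)]$. Shi et al. (2024, Theorem 1) give
$$\mathrm{PICS}=\sum_{j\ge2}\frac{e^{-TG_j}}{\sqrt{4\pi TG_j}}\Big(1+\sum_{l=1}^{\ell}\frac{c_{j,l}}{T^l}+\mathcal O(T^{-\ell-1})\Big).\tag{1}$$
The best static PICS is of order $T^{-1/2}e^{-G^*T}$, where $G^*=\max_p\min_jG_j$.

### 2.3. The Exact Order

Define
$$\theta=\min_{j\ge2}\frac{m_1-m_j}{\sigma_1+\sigma_j},\qquad \Gamma=\frac{\theta^2}{2},\qquad \mu=m_1-\sigma_1\theta.$$
A challenger is *critical* if it attains this minimum. We label the challengers so that alternative 2 is critical.

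**Theorem 1 (Main).** *For every Gaussian instance,*
$$e_T^*\asymp\begin{cases}T^{-2}\,e^{-\Gamma T}&\text{if every challenger is critical},\\ T^{-7/3}\,e^{-\Gamma T}&\text{otherwise}.\end{cases}$$

Since $7/3$ is not a multiple of $1/2$, in the second case no choice of rates and coefficients makes an expansion like (1) valid for $e_T^*$.

**Example 1 (Two alternatives).** Here $G^*=\Gamma$. Dynamic allocation leaves the exponent unchanged and lowers the prefactor from $T^{-1/2}$ to $T^{-2}$.

**Example 2 (Common variance).** Let $\sigma_i=\sigma$ and $k\ge3$. If all challengers have gap $\Delta$, then
$$G^*=\frac{\Delta^2}{2\sigma^2(1+\sqrt{k-1})^2},\qquad e_T^*\asymp T^{-2}e^{-T\Delta^2/(8\sigma^2)}.$$
If the gaps are $\Delta,2\Delta,\dots$, as in the stepping configuration of Shi et al., then $e_T^*\asymp T^{-7/3}e^{-T\Delta^2/(8\sigma^2)}$. In particular, adding a poor third alternative to a two-alternative problem *reduces* the optimal PICS by a factor of order $T^{1/3}$. It provides a safe place to spend unwanted samples.

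The following heuristic explains the powers. Against a good policy, an error requires two sample means to stay essentially on the wrong side of $\mu$ until about $r$ samples remain. Their centered sums must then be within about $h$ of zero. After exponential tilting, this costs $T^{-5/6}$ for each path.

The total of the two sums must then finish in a window of unit length, which costs $r^{-1/2}$. If unwanted samples can be spent safely, the total must also avoid falling below that window, and the cost becomes $r^{-1}$.

## 3. Lower Bound Methodology

Section 3.1 introduces the tilting and three random walk estimates. Section 3.2 bounds the conditional PICS near the end of the budget, and Section 3.3 integrates that bound.

### 3.1. Exponential Tilting of Sample Paths

Generate an infinite list of observations for each alternative in advance. Standardize the entries as $(\mu-X_1)/\sigma_1$ for alternative 1 and as $(X_j-\mu)/\sigma_j$ for a critical challenger. Let $S_i(n)$ be their partial sums.

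These standardized entries are $N(-\theta,1)$ under $P$. Let $Q$ make them $N(0,1)$. If $n$ entries are read, possibly adaptively, and their sum is $D$, their likelihood ratio is
$$dP/dQ=\exp\{-\theta D-\Gamma n\}.\tag{2}$$

When alternative $i$ has $n_i$ samples, write $S_i=S_i(n_i)$, $v_i=n_i/\sigma_i$ and $Y_i=S_i/v_i$. Then $Y_1=\mu-\bar X_1$ and $Y_j=\bar X_j-\mu$. For $\{a,b\}=\{1,j\}$,
$$\bar X_1\le\bar X_j\iff Y_a+Y_b\ge0\iff S_a+S_b\ge S_a(1-v_b/v_a).\tag{3}$$

The first lemma is a standard ballot estimate.

**Lemma 1.** *Start a Gaussian random walk with drift $\gamma$ and unit variance at $x\ge0$. On the event that it stays nonnegative for $n$ steps, its endpoint has density $\varphi_n(y-x-\gamma n)\,b_n(x,y)$ at $y\ge0$, where*
$$1-e^{-2xy/n}\le b_n(x,y)\lesssim(1+x)(1+y)/n.$$

The second lemma constructs paths that are unfavorable however far they are read. Until Section 5, we only need $T_0=1$.

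**Lemma 2.** *Let $N\asymp T$ and $1\le T_0\le N/2$. There are a constant $B$ and a probability law $\tilde Q$ on one list under which, almost surely,*
$$6h\rho(N-t)^{1/3}\,t/N\le S(t)\le Bh\rho(N-t)^{5/8}\qquad(T_0\le t\le N),\tag{4}$$
$$0\le S(N+n)+h\rho(n)^{1/3}\le(B+2)h\qquad(n\ge0).\tag{5}$$
*On the first $N+n$ entries, and hence on any shorter initial segment, $d\tilde Q/dQ\lesssim T_0^{-1/2}T^{5/6}e^{Cn/r}$.*

The third lemma steers the total of two walks, whichever way the policy divides the steps between them.

**Lemma 3.** *Let $r/2\le R\le r$. Let $\xi_1,\dots,\xi_R$ be standard normal, each independent of the past, and let $\epsilon_l\in\{0,1\}$ be predictable. Put $W_l=\sum_{s\le l}\xi_s$ and $U_l=\sum_{s\le l}\epsilon_s\xi_s$. There is a universal constant $L$ such that, for $x\ge h$, the event*
$$x+W_R\in[0,1],\qquad -x-Lh\le U_l\le Lh\ \text{ for all }l\le R$$
*has probability $\gtrsim r^{-1/2}e^{-2x^2/r}$. If we also require $x+W_l\ge0$ for all $l\le R$, the probability is $\gtrsim r^{-1}e^{-2x^2/r}$.*

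### 3.2. Conditional Probability of Incorrect Comparison

Fix a policy and condition on its randomization. We may assume that it takes its compulsory samples first, since it can ignore them until they are needed. After its budget is exhausted, extend it fictitiously by sampling alternative 1 forever.

Choose integers $N_1+N_2=T-r$ with $N_1/\sigma_1-N_2/\sigma_2=\mathcal O(1)$. The *checkpoint* is the first time at which alternatives 1 and 2 together have $T-r$ samples. Their counts are then $N_a+n$ and $N_b-n$, for some $n\ge0$ and $\{a,b\}=\{1,2\}$.

Put $\rho=\rho(n)$ and $D=S_1+S_2$, and let $D_0$ be the value of $D$ at the checkpoint. Call the history up to the checkpoint *adverse* if the entries read from lists $i=1,2$ satisfy (4) and (5) with $N=N_i$.

**Proposition 1.** *Condition on an adverse history, and let $r/2\le R\le r$.*

*(i) With conditional $P$-probability*
$$\gtrsim r^{-1}\exp\{\theta D_0-\Gamma R+c\rho^{4/3}\},$$
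*we have $\bar X_1\le\bar X_2$ at all times from the compulsory samples until these two alternatives have $T-r+R$ samples in total.*

*(ii) Suppose that every challenger is critical, that $n\le N_b/2$, and that exactly $R$ samples remain. Suppose also that alternatives $3,\dots,k$ have so far received at most $h$ samples, with standardized sum $Z$ satisfying $|Z|\le h/2$. Then the conditional PICS is*
$$\gtrsim r^{-1/2}\exp\{\theta(D_0+Z)-\Gamma R+c\rho^{4/3}\}.$$

The term $c\rho^{4/3}$ is the penalty that the policy pays for unbalanced sampling.

*Proof.* **Before the checkpoint.** While neither count exceeds its $N_i$, both sums are nonnegative. Afterwards the counts are $N_a+n'$ and $N_b-n''$ with $n'\le n\le n''$. At these times, and at the checkpoint, (4) and (5) give
$$Y_a\ge-h\rho^{1/3}\sigma_a/N_a,\qquad Y_b\ge6h\rho^{1/3}\sigma_b/N_b.\tag{6}$$
Hence $Y_1+Y_2\ge0$ up to the checkpoint.

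**A target for $D$.** At the checkpoint, $S_a=-h\rho^{1/3}+\mathcal O(h)$ and $D_0\lesssim h\rho^{5/8}$. As $\rho\lesssim h$, we can fix $C_0$ with
$$D_0+\rho^{4/3}+(L+1)h\le C_0h\rho^{5/8}.$$
Suppose that the change in $S_a$ stays in $[-C_0h\rho^{5/8},Lh]$ during the next $R$ samples of the pair.

Throughout this period, $v_a\asymp rh$ and $v_a-v_b=n(1/\sigma_1+1/\sigma_2)+\mathcal O(r)$. If $\rho$ exceeds a sufficiently large constant, then $S_a\le-h\rho^{1/3}/2$ and $1-v_b/v_a\gtrsim\rho/h$. Otherwise $|S_a|\lesssim h$ and $|1-v_b/v_a|\lesssim1/h$. Consequently there are constants $c_1\in(0,1]$ and $C_1>0$ such that
$$S_a(1-v_b/v_a)\le y:=C_1-c_1\rho^{4/3}.\tag{7}$$
By (3), the comparison is then incorrect whenever $D\ge y$.

**Part (i) when $D_0\ge y+h$.** Apply the second statement of Lemma 3 under $Q$ to the next $R$ samples of the pair. Take $x=D_0-y$, and let $\epsilon_l$ indicate that alternative $a$ is sampled. On the resulting event, (7) applies, $D\ge y$ throughout, and $D$ finishes below $y+1$. By (2), its conditional $P$-probability is
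$$\gtrsim r^{-1}e^{-C\rho^{5/4}}\exp\{\theta(D_0-y)-\Gamma R\}.$$
This suffices because $4/3>5/4$.

**Part (i) when $D_0<y+h$.** If $n\le N_b/2$, then (4) and (5) give $D_0\ge2h$. So in the present case $n>N_b/2$, and $\rho\gtrsim h$.

In both lists, require the next $\lceil2h\rceil$ entries to lie in $[1,2]$, and the partial sums of the following $r$ entries to lie in $[-h,h]$. This has $Q$-probability at least $e^{-Ch}$. The sum of the first $l\le r$ new entries of either list then lies in $[l/h,6h]$.

Since $6h\rho^{1/3}/N_b\le1/h$, both inequalities in (6) persist, and $D$ finishes below $y+13h$. These two conclusions concern only the entries actually read. Applying (2) to them gives probability at least $e^{-Ch}\exp\{\theta(D_0-y)-\Gamma R\}$, which suffices because $h\lesssim\rho$.

**Part (ii).** Replace $S_2$ by $\sum_{j\ge2}S_j$ and $v_2$ by $\sum_{j\ge2}v_j$. Their ratio is a weighted average of the $Y_j$. Thus the last inequality in (3), for the pooled quantities, implies an incorrect selection.

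At the checkpoint, pooling changes $S_2$ by $Z$ and $v_2$ by $\mathcal O(h)$. Each later sample changes $v_1$ or the pooled $v_2$ by $\mathcal O(1)$. The derivation of (7) therefore remains valid. Moreover $D_0+Z\ge3h/2\ge y+h$. Apply the first statement of Lemma 3 to all $R$ remaining samples with $x=D_0+Z-y$, and use (2) as before. ∎

### 3.3. Proof of the Lower Bound in Theorem 1

Give lists 1 and 2 independent laws from Lemma 2, leave the other lists under $P$, and call the product law $\tilde Q$. Under $\tilde Q$, the history up to the checkpoint is almost surely adverse.

Its likelihood ratio $\mathcal L=d\tilde Q/dP$ is the product of the ratios for the initial segments that have been read. By Lemma 2 and (2),
$$\mathcal L\lesssim T^{5/3}\exp\{C\rho+\theta D_0+\Gamma(T-r)\}.$$
Furthermore,
$$\mathrm{PICS}\ge E_{\tilde Q}\big[\mathcal L^{-1}P(\text{incorrect selection}\mid\text{history})\big].\tag{8}$$
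The policy gives the pair at most $T$ samples, so the event of Proposition 1(i) with $R=r$ implies an incorrect selection. Since $c\rho^{4/3}-C\rho$ is bounded below,
$$\mathrm{PICS}\gtrsim T^{-5/3}r^{-1}e^{-\Gamma T}\asymp T^{-7/3}e^{-\Gamma T}.$$

Now suppose that every challenger is critical. The standardized samples of alternatives $3,\dots,k$ can then be drawn from one common list, with partial sums $Z_l$. Let $w_0=\lceil T^{1/4}\rceil$. Modify $\tilde Q$ by giving the first $w_0$ entries of this list the law $Q$ conditioned on
$$Z_{w_0}\le-\sqrt{w_0},\qquad \max_{l\le w_0}|Z_l|\le w_0.$$
This event has $Q$-probability bounded below. Later entries keep the law $P$.

Let $w$ be the smaller of $w_0$ and the number of entries of this list read by the checkpoint, and put $R=r-w$. Then
$$\mathcal L\lesssim T^{5/3}\exp\{C\rho+\theta(D_0+Z_w)+\Gamma(T-R)\}.$$
We claim that the conditional PICS is
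$$\gtrsim r^{-1/2}\exp\{\theta(D_0+Z_w)-\Gamma R+c\rho^{4/3}\}.$$
The pair receives at most $T-w$ real samples, so the event of Proposition 1(i) again implies an error. There are three cases.

- If $w=w_0$, the claim follows from part (i), because $e^{-\theta Z_w}\ge\sqrt r$.
- If $n>N_b/2$, it also follows from part (i). Indeed $\rho\gtrsim h$, so half of the term $c\rho^{4/3}$ absorbs the factor $\sqrt r\,e^{\theta w_0}$.
- Otherwise exactly $R$ samples remain, and part (ii) applies.

Now (8) gives $\mathrm{PICS}\gtrsim T^{-5/3}r^{-1/2}e^{-\Gamma T}\asymp T^{-2}e^{-\Gamma T}$. ∎

## 4. Allocation Policy

### 4.1. Retirement Rules

For $k=2$ the policy is simple. Sample in the proportion $\sigma_1:\sigma_2$ until $\bar X_1>\mu+1/r$ or $\bar X_2<\mu-1/r$. Retire the alternative concerned, and give all remaining samples to the other.

In general, alternative 1 and the critical challengers take part in a *race*, in which all are initially active. Their margins $\eta_i$ are as follows.

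- Alternative 1 has margin $\eta_1=1/r$.
- Challenger $j$ has margin $\eta_j=1/v_j$ while another challenger is active.
- The last active challenger has margin $\eta'$, the minimum of $1/r$ and the values $1/v_i$ of the retired challengers.

Each participant starts with one sample, and the race repeats two steps.

1. While at least two participants are active and some active $i$ has $Y_i<-\eta_i$, retire the lowest-indexed such $i$ and update the margins.
2. Sample the active participant with the smallest $v_i$, breaking ties by index.

The state at time $N$ is the state after the participants have $N$ samples in total and step 1 is complete.

Every noncritical challenger has $(\mu-m_j)/\sigma_j>\theta$. Fix $\varepsilon>0$ and $\Gamma'>\Gamma$ such that all of them satisfy $(\mu-\varepsilon-m_j)/\sigma_j\ge\sqrt{2\Gamma'}$. Call the race *safe* if $\bar X_1$ exceeds both $\mu-\varepsilon$ and the sample mean of every critical challenger.

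**Algorithm 1.** Stop whenever $T$ samples have been taken.

1. Sample every alternative once.
2. If every challenger is critical, run the race for the rest of the budget.
3. Otherwise, sample each noncritical challenger until its sample mean is at most $\mu-\varepsilon$. Then run the race until it is safe. Give all remaining samples to a fixed noncritical challenger $j_0$.

### 4.2. Probability of an Unsafe Race

For one standardized list, define
$$A(n,\gamma)=\{S(l)\ge-1-\gamma l\ \text{ for }1\le l<n\}.$$

**Lemma 4.** *Let $0\le\gamma,\gamma'\le C/r$, and let all counts be at most $T$.*

*(a) $P(A(n,\gamma))\lesssim n^{-3/2}e^{-(\Gamma-\theta\gamma)n}$.*

*(b) For $u\ge0$,*
$$P\big(A(n,\gamma),\ S(n+u)\ge\gamma'(n+u)\big)\lesssim n^{-3/2}(h+\sqrt u)\,e^{-(\Gamma+\theta\gamma')(n+u)}.$$
*Requiring $S(l)\ge\gamma'l$ for all $n\le l\le n+u$ divides this bound by $\sqrt{1+u}$.*

*(c) Read $n,n'\gtrsim T$ entries of two independent lists in a fixed order. The probability that the lists satisfy $A(n+1,\gamma)$ and $A(n'+1,\gamma')$ respectively, and that the final total is at least $-1$, is $\lesssim T^{-2}e^{-\Gamma(n+n')}$. Requiring the total to be at least $-1$ after each of the last $r+1$ readings replaces $T^{-2}$ by $T^{-7/3}$.*

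**Proposition 2.** *Fix $\delta>0$. For $\delta T\le N\le T$,*
$$P(\text{unsafe at time }N)\lesssim T^{-2}e^{-\Gamma N},\qquad P(\text{unsafe at all times up to }N)\lesssim T^{-7/3}e^{-\Gamma N}.$$

*Proof.* Set $\kappa=1/2$ for the first bound and $\kappa=1$ for the second. The required prefactor is $T^{-(5+2\kappa)/3}$.

The sampling rule ensures that $v_j\le v_i+C$ for every participant $j$ and every active $i$. In particular, active participants have $\gtrsim T$ samples at times $\gtrsim T$. Retired participants have $Y_i<0$. We record three facts about an unsafe state.

- **(F1)** If alternative 1 is retired, some active challenger has $Y_j>1/r$.
- **(F2)** If all challengers are retired, then $Y_1>\eta'$.
- **(F3)** If alternative 1 and a challenger are active at a time $\gtrsim T$, some active challenger has $S_1+S_j\ge-1$.

The first two follow directly from the margins and from $\varepsilon>1/r$. For (F3), note that active sums are at least $-Ch$. If $Y_1+Y_j\ge0$ for an active $j$, apply (3) with $a$ an index whose sum is negative, if there is one. This gives $S_1+S_j\ge-Ch/T$.

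Otherwise $Y_1\ge\varepsilon$, or $Y_1>1/v_i$ for a retired challenger $i$. A sole active challenger would have $Y_j\ge-\eta'>-Y_1$, which was just excluded. So at least two challengers are active, whence $S_j\ge-1$, while $S_1>0$. This proves (F3).

We now sum over *patterns*. A pattern lists the participants retired by time $N$, in order, together with their counts. It determines the sampling order, the final counts $n_i$ and the margins. It also determines the retirement times, because a round of retirements can only occur initially or begin with the participant just sampled.

Within a pattern, every participant satisfies $A(n,1/(r\sigma_i))$ for counts $n$ reached while at least two are active. A challenger satisfies $A(n,0)$ for counts reached while another challenger is active. If the last challenger $j$ retires, it satisfies $A(n_j,\eta'/\sigma_j)$. Conditions on different lists are independent, so the bounds of Lemma 4 multiply.

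**Case 1: only one participant $b$ is active.** Let $a$ be the last to retire, and let $O$ be the set of those retired earlier. Suppose $b$ has $t$ samples when $a$ retires, and $u$ more by time $N$. Then $n_a\asymp t$ and $t+u\gtrsim T$.

Put $M=r$ if $b\ne1$, and $M=1/\eta'$ if $b=1$. By (F1) or (F2), $Y_b\ge1/M$ at time $N$. When $\kappa=1$, this holds at all counts from $t$ to $t+u$.

Apply Lemma 4(b) to $b$ and Lemma 4(a) to the others. Exactly one retired participant $i$ needs a nonzero slope, namely $1/(M\sigma_i)$, and $v_b-v_i\ge u/\sigma_b-C$. The pattern therefore contributes at most
$$Ce^{-\Gamma N}\Big(\prod_{i\in O}n_i^{-3/2}\Big)\;t^{-3}(h+\sqrt u)(1+u)^{1/2-\kappa}e^{-cu/M}.\tag{9}$$

Fix the retirement order and the counts in $O$, which fixes $M$. Each value of $u$ corresponds to a bounded number of patterns. We claim that the factors after the product in (9) sum to $\lesssim M^{2-\kappa}T^{-3}$.

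For terms with $t\ge u$, use $t\gtrsim T$ and $h\le\sqrt M$. Each of the $\mathcal O(T)$ remaining terms is $\lesssim t^{-3}T^{1-\kappa}e^{-cT/M}$. If $M=r$, these terms are smaller than any power of $T$. Otherwise $M=v_i\lesssim t$ for some $i\in O$, and their sum is
$$\lesssim M^{2-\kappa}T^{-3}(T/M)^{5-\kappa}e^{-cT/M}\lesssim M^{2-\kappa}T^{-3}.$$

Finally, $M^{2-\kappa}\lesssim r^{2-\kappa}+\sum_{i\in O}n_i^{2-\kappa}$. Summing over the counts in $O$ gives the prefactor
$$T^{-3}\big(r^{2-\kappa}+T^{3/2-\kappa}\big)\lesssim T^{-(5+2\kappa)/3}.$$

**Case 2: alternative 1 is retired and at least two challengers are active.** Apply Lemma 4(b), with $u=0$, to the challenger $j$ given by (F1). Apply Lemma 4(a) to the rest. The resulting factor $e^{\theta(v_1-v_j)/r}$ is bounded. Two challengers have counts $\gtrsim T$, and the factors $n_i^{-3/2}$ are summable. The prefactor is thus $\lesssim hT^{-3}\asymp T^{-8/3}$.

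**Case 3: alternative 1 and a challenger are active.** Apply Lemma 4(c) to the pair $(1,j)$ given by (F3), and Lemma 4(a) with slope zero to the rest. Summing over $j$ and over patterns gives $T^{-2}$.

For $\kappa=1$, patterns in which another challenger has at least $r$ samples gain a factor $\sum_{n\ge r}n^{-3/2}\lesssim T^{-1/3}$. In the remaining patterns, all other challengers retire by time $\mathcal O(r)$. Then (F3) holds for the same $j$ at each of the last $r+1$ times, and Lemma 4(c) gives $T^{-7/3}$. ∎

### 4.3. Proof of the Upper Bound in Theorem 1

If every challenger is critical, use Proposition 2 with $N=T$.

Otherwise, let $\tau$ be the first safe time of the race. For noncritical $j$, let $\tau_j$ be the first count at which $\bar X_j\le\mu-\varepsilon$. These variables are independent, and
$$P(\tau_j>n)\le P(\bar X_j(n)>\mu-\varepsilon)\le e^{-\Gamma'n}.$$

Put $n'=T-\tau-\sum_{j\ne j_0}\tau_j$, which is independent of list $j_0$. If $n'\ge\tau_{j_0}$, alternative $j_0$ ends with $n'$ samples, and an error requires $\bar X_{j_0}(n')>\mu-\varepsilon$. If $1\le n'<\tau_{j_0}$, that inequality holds by definition. Hence
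$$\mathrm{PICS}\le E\,e^{-\Gamma'\max(n',0)}=P(\tau+V\ge T).$$
Here $V$ is the sum of $\sum_{j\ne j_0}\tau_j$ and an independent geometric variable that is at least $n$ with probability $e^{-\Gamma'n}$.

Choose $\Gamma''<\Gamma'$ and $\delta>0$ with $(1-2\delta)\Gamma''>\Gamma$. Then $Ee^{\Gamma''V}$ is a finite constant. Conditioning on $V$ and using Proposition 2,
$$\mathrm{PICS}\lesssim T^{-7/3}e^{-\Gamma T}Ee^{\Gamma V}+P\big(V>(1-2\delta)T\big)\lesssim T^{-7/3}e^{-\Gamma T}.\qquad∎$$

**Remark 1.** For $k=2$, no single policy achieves this gain at all instances. Consider the reflected means $2\mu-m_i$, for which alternative 2 is best. The likelihood ratio between the two instances is $e^{2\theta D}$, and $D\sim N(\mp\theta T,T)$ under every policy. By the Neyman–Pearson lemma, the two error probabilities sum to $\gtrsim T^{-1/2}e^{-\Gamma T}$. This is the usual two-point argument, as in Kaufmann et al. (2016). It gives no bound at a prescribed instance, whereas Theorem 1 does.

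## 5. Extensions

### 5.1. Initial Replications

Algorithm 1 may retire an alternative after one sample. The next result shows that a polynomial gain survives when this is forbidden.

**Theorem 2.** *Let $k=2$. There is $\delta_0>0$ such that, uniformly for $1\le T_0\le\delta_0T$, the smallest PICS among policies giving each alternative at least $T_0$ samples is*
$$\asymp T_0\,T^{-2}e^{-\Gamma T}.$$

*Proof.* For the lower bound, take the compulsory samples first and use Lemma 2 with this $T_0$. Proposition 1 uses (4) only at counts of at least $T_0$. The bound on $\mathcal L$ in Section 3.3 improves by the factor $T_0^{-1}$.

For the upper bound, run the race with retirement disabled until both counts reach $T_0$. The counts $s_1,s_2$ at that moment are of order $T_0$. Choose $\delta_0$ so that, without retirement, the counts at time $T/2$ exceed $3s_i$.

Under $Q$, the height $S_i(s_i)+1+\gamma s_i$ has mean absolute value $\lesssim\sqrt{T_0}$. Start Lemma 1 from this height in the proof of Lemma 4. The bounds of Lemma 4 then hold for counts above $3s_i$, with an extra factor $\sqrt{T_0}$ per list. By Cases 1 and 3 of Proposition 2, patterns with no retirement by time $T/2$ contribute $\lesssim T_0T^{-2}e^{-\Gamma T}$.

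If $a$ retires by time $T/2$, then by (3) an error requires $S_1+S_2\ge(v_b-v_a)/r\gtrsim h$ at time $T$. By (2), this has probability at most $e^{-\Gamma T-ch}$. ∎

With $T_0=\lfloor\delta_0T\rfloor$, a union bound over the possible counts shows that this policy has exponentially small PICS at every Gaussian instance with distinct means. At its design instance, the prefactor is $T^{-1}$, still smaller than that of any static allocation.

### 5.2. Non-Gaussian Distributions

Adopt Assumption 1 of Shi et al. (2024): each cumulant generating function is finite near zero, and the interior of the range of its derivative contains $[\min_i m_i,m_1]$. Let $I_i$ be its Legendre transform. Let $x_j\in(m_j,m_1)$ solve $I_1(x_j)=I_j(x_j)$.

**Proposition 3.** *Under this assumption, $-T^{-1}\log e_T^*\to\Gamma:=\min_jI_1(x_j)$.*

*Proof.* Let $\mu=x_2$ be the largest $x_j$, so that $I_1(\mu)=I_2(\mu)=\Gamma\le I_j(\mu)$. After the compulsory samples, sample each challenger until its mean is below $\mu$, and give the rest to alternative 1. As in Section 4.3, Chernoff's inequality bounds the PICS by the probability that $k$ independent variables with tails $\lesssim e^{-\Gamma n}$ sum to at least $T$. This is at most $e^{-\Gamma T+o(T)}$.

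Conversely, fix a small $\epsilon>0$ and tilt lists 1 and 2 to have means $\mu_1=\mu-\epsilon$ and $\mu_2=\mu+\epsilon$. With positive tilted probability, every running mean of list 1 is below $\mu$ and every running mean of list 2 is above it. Every policy then errs.

With tilted probability tending to one, the log-likelihood ratio of the first $n$ entries of list $i$ is at most $nI_i(\mu_i)+\epsilon T$ for all $n\le T$. Changing measure on the entries read gives $e_T^*\gtrsim\exp\{-T(\max_{i\le2}I_i(\mu_i)+2\epsilon)\}$. Let $\epsilon\to0$. ∎

## 6. Conclusions

For every Gaussian instance, we have determined the smallest PICS of sample-mean selection up to an instance-dependent constant. Dynamic allocation can attain the exponent of the hardest pair. Its optimal prefactor is $T^{-2}$ or $T^{-7/3}$, according to whether all challengers are critical. This bounds every future refinement of FCBA that keeps its selection rule, and shows that a series in $T^{-1/2}$ cannot describe the dynamic optimum in general.

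Two questions remain open: whether $T^\beta e^{\Gamma T}e_T^*$ converges, and what the prefactor is for non-Gaussian distributions. In the latter case, the tilted log-likelihood increments of two alternatives can have different variances, so Lemma 3 no longer applies.

## Appendix. Proofs of Lemmas

**Proof of Lemma 1.** The factor $b_n(x,y)$ is the probability that a Gaussian bridge from $x$ to $y$ is nonnegative at integer times. It does not depend on the drift. The lower bound is the probability that the interpolating Brownian bridge stays positive.

For the upper bound, let $p_n(x,\gamma)$ be the probability that the free walk $H$ stays nonnegative for $n$ steps. We first show that
$$p_n(x,\gamma)\lesssim(1+x)(\gamma^++n^{-1/2}).\tag{10}$$
By monotonicity in $\gamma$, and since $p_n\le1$, we may assume $n^{-1/2}\le\gamma\le1$. Let $\tau$ be the first time at which $H$ is negative. Given the preceding position, the undershoot $|H_\tau|$ is stochastically dominated by $|N(0,1)|$. Optional stopping of the martingale $e^{-2\gamma H_l}$ therefore gives
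$$E\big[1-e^{-2\gamma H_n^+};\ \tau>n\big]\le2\gamma x+C\gamma.$$
Both $1-e^{-2\gamma H_n^+}$ and $\mathbf 1\{\tau>n\}$ are increasing functions of independent increments, so they are positively correlated by Harris's inequality. The former has mean at least $(1-e^{-2})/2$. This proves (10).

By time reversal assume $x\le y$, and assume $n\ge3$, since smaller $n$ are trivial. Put $l=\lfloor n/3\rfloor$ and $\gamma=(y-x)/n$. The first and last $l$ increments of the bridge have joint density at most $\sqrt{n/(n-2l)}\le\sqrt3$ with respect to independent $N(\gamma,1)$ variables. Hence
$$b_n(x,y)\le\sqrt3\,p_l(x,\gamma)\,p_l(y,-\gamma)\lesssim(1+x)\Big(\frac yn+\frac1{\sqrt n}\Big)\min\Big\{1,\frac{1+y}{\sqrt n}\Big\}\lesssim\frac{(1+x)(1+y)}n.\qquad∎$$

**Proof of Lemma 2.** Under $Q$, embed $S$ in a Brownian motion, and put $N'=N-T_0$. Consider the event
$$S(T_0)\in[\sqrt{T_0},2\sqrt{T_0}],\qquad S>0\text{ on }[T_0,N],\qquad S(N)\le h.$$
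Integrating $\varphi_{T_0}(x)\varphi_{N'}(y-x)(1-e^{-2xy/N'})$ shows that its probability is $\gtrsim\sqrt{T_0}\,h^2N^{-3/2}\asymp\sqrt{T_0}\,T^{-5/6}$.

Given this event and the endpoints, the path on $[T_0,N]$ is a three-dimensional Bessel bridge (Revuz and Yor 1999, Chapters VI and XI). That is, it is the norm of a three-dimensional Brownian motion conditioned on its initial and final norms. Conditioning also on the final point, and reversing time, we can realize it so that
$$S(N-n)\le h+2\sqrt n+|\mathbf W(n)|+\frac n{N'}|\mathbf W(N')|\qquad(0\le n\le N'),$$
where $\mathbf W$ is a standard three-dimensional Brownian motion.

By scaling and the law of the iterated logarithm, with probability at least $1/2$ we have $|\mathbf W(n)|\le Ch\rho(n)^{5/8}$ for all $n\ge0$. Concavity gives $(n/N')\rho(N')^{5/8}\le\rho(n)^{5/8}$. On $[0,T_0]$, the path is an independent Brownian bridge, bounded by $C\sqrt{T_0}$ with probability at least $1/2$. Thus the set of paths
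$$\mathcal E=\{S(t)\ge0\text{ for }T_0\le t\le N;\ \ |S(t)|\le Ch\rho(N-t)^{5/8}\text{ for }t\le N\}$$
has probability $\gtrsim\sqrt{T_0}\,T^{-5/6}$.

Let $f(t)=6h\rho(N-t)^{1/3}t/N$ and $d_t=f(t)-f(t-1)$. Differentiation, together with $\rho(N-t)\lesssim N/r$, gives
$$|d_t|\lesssim\rho(N-t)^{-2/3}/h,\qquad |d_{t+1}-d_t|\lesssim\rho(N-t)^{-5/3}/(hr).$$
In particular $\sum d_t^2\lesssim1$. Write $\xi_t$ for the increments of $S$. On $\mathcal E$, summation by parts gives
$$\Big|\sum_{t\le N}d_t\xi_t\Big|\lesssim1+\frac1r\sum_{n\ge0}\rho(n)^{-25/24}\lesssim1.$$
The Gaussian shift formula now yields
$$Q(S-f\in\mathcal E)=E_Q\big[e^{-\sum d_t\xi_t-\sum d_t^2/2};\ \mathcal E\big]\gtrsim Q(\mathcal E).$$
Hence (4), for some constant $B\ge6$, has probability $\gtrsim\sqrt{T_0}\,T^{-5/6}$. Define $\tilde Q$ on the first $N$ entries by conditioning $Q$ on (4).

The process $S(N+n)+h\rho(n)^{1/3}$ starts in $J=[h,(B+1)h]$. Over any block of $r$ steps, its accumulated drift lies in $[0,h/3]$. Require its driftless part to stay within $2h/3$ of its value at the start of the block, and to finish displaced by at least $h/3$ toward the midpoint of $J$.

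By Brownian scaling, this has probability at least a constant $p>0$. It keeps the process in $[0,(B+2)h]$ and returns it to $J$. Define $\tilde Q$ on successive blocks by conditioning on these events, given the past. Then (5) holds, and the first $n$ additional entries multiply the density bound by at most $p^{-\lceil n/r\rceil}$. ∎

**Proof of Lemma 3.** Set $\kappa=1/2$ for the first statement and $\kappa=1$ for the second. Begin with $x=h$. Let $F$ be the event in question without the constraint on $U$. The Gaussian density, or the lower bound of Lemma 1, shows that $F$ has probability $\gtrsim r^{-\kappa}$.

Divide time into blocks at the points $R-\lfloor R2^{-j}\rfloor$, $j\ge0$. Since $\sum_j2^{-j/4}<8$, the event $\max_l|U_l|>Lh$ forces $U$ to move by more than $Lh2^{-j/4}/8$ from the start of some block $j$. That block has at most $r2^{-j}$ steps. The increments of $U$ are conditionally centered Gaussian with variance at most one. The exponential maximal inequality therefore bounds the probability of this move by $2\exp\{-L^22^{j/2}/128\}$.

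After block $j$ there remain $s=\lfloor R2^{-j-1}\rfloor$ steps. From any position, the probability of completing $F$ is $\lesssim(1+s)^{-\kappa}\lesssim2^jr^{-\kappa}$. For $\kappa=1/2$ this is the Gaussian density bound. For $\kappa=1$ it follows from Lemma 1, because $(1+z)\varphi_s(y-z)\lesssim1$ for $z\ge0$, $y\in[0,1]$ and $s\ge1$. Therefore
$$\Pr\big(F,\ \max_l|U_l|>Lh\big)\lesssim r^{-\kappa}\sum_{j\ge0}2^je^{-L^22^{j/2}/128}.$$
For a large universal $L$, this is at most $\Pr(F)/2$.

For general $x\ge h$, change measure so that the increments have mean $-\gamma$, where $\gamma=(x-h)/R$. Apply the preceding result to $\xi_l+\gamma$, with corresponding sums $W'$ and $U'$. Since
$$x+W_l=h+W_l'+\gamma(R-l),\qquad U_l'-x\le U_l\le U_l',$$
the required event has probability $\gtrsim r^{-\kappa}$ under the new measure. On it, the density of the original measure is $e^{\gamma W_R+\gamma^2R/2}\ge e^{-\gamma x}\ge e^{-2x^2/r}$. ∎

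**Proof of Lemma 4.** We bound densities under $Q$ and then apply (2). By Lemma 1, on $A(n+1,\gamma)$ the height $y=S(n)+1+\gamma n\ge0$ has density $\lesssim(1+y)n^{-3/2}$. Using this at count $n-1$ and integrating against $e^{-\theta y}$ proves (a). The case $n=1$ is trivial.

Since $\gamma n\lesssim h$, adding one free step shows that on $A(n,\gamma)$ the density of $S(n)$ at $x$ is $\lesssim(h+|x|)n^{-3/2}$. Hence $y=S(n+u)-\gamma'(n+u)$ has density $\lesssim(h+\sqrt u+y)n^{-3/2}$ for $y\ge0$. Integration gives the first statement of (b).

For the second statement, assume $u\ge1$ and note that $\gamma'u\lesssim\sqrt u$. Lemma 1 bounds the density of $y$ by a constant times
$$\frac{1+y}{n^{3/2}u}\int_0^\infty(h+x)(1+x)\,\varphi_u(y-x+\gamma'u)\,dx\lesssim\frac{(h+\sqrt u)(1+y)^3}{n^{3/2}\sqrt u}.$$
Integration completes (b).

In (c), both sums are at least $-Ch$ and have densities $\lesssim(h+|x|)T^{-3/2}$. Their total therefore has density $\lesssim(h+|z|)^3T^{-3}$. Integrating against $e^{-\theta z}$ over $z\ge-1$ gives $h^3T^{-3}\asymp T^{-2}$.

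For the second statement of (c), use this density bound $r$ readings earlier, and apply Lemma 1 to the total over the last $r$ readings. Its final height $y$ above $-1$ has density at most a constant times
$$\frac{1+y}{rT^3}\int_0^\infty(h+x)^4\varphi_r(y-x)\,dx\lesssim\frac{(1+y)(h+y)^4}{rT^3}.$$
Integrating against $e^{-\theta y}$ gives $h^4/(rT^3)\asymp T^{-7/3}$. ∎
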